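# The Memory Cost of Inferring Mealy Machines Consistently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some algorithms for inferring Mealy machines retain their counterexamples and never contradict them. Others condense them into small data structures and may have to be shown the same counterexample again. We prove that this trade-off is unavoidable. Consider machines with $n$ states and $k\ge2$ inputs, and worst-case counterexamples of length at most $m\ge 2n$, where $k$ and $m$ are polynomial in $n$. For learners that use polynomially many equivalence queries and input symbols, keeping every conjecture consistent with all earlier counterexamples takes $\Theta(nm\log^2k/\log n)$ bits of memory. The bound is attained by storing the counterexamples verbatim. The lower bound holds even for randomized learners with unlimited computing power and conjectures of any size. Without consistency, a learner needs to remember only its current conjecture.

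## 1 Introduction

Active automata learning builds behavioral models of software that can be executed but not inspected. In Angluin's framework [1], the learner tests the system, proposes a model, and revises it when an oracle supplies a counterexample. In applications, counterexamples come from random testing or from monitoring. They are expensive to find and often much longer than necessary.

Two requirements follow. A learner should not undo a correction, so every later model should be right on a counterexample once it has been supplied. A learner should also extract what matters from a long trace and discard the rest.

Existing algorithms favor one requirement or the other. Shahbaz and Groz [2] designed their algorithm $L_M^+$ around the first. They set aside the economical method of Rivest and Schapire [3] because its conjectures can misclassify earlier counterexamples, and they accepted a table that grows with the length of the counterexamples. The TTT algorithm [4] is designed around the second, and keeps data structures proportional in size to its conjecture.

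It is natural to hope for both. While it holds a counterexample, the learner can shorten it, test all its factors and explore its neighborhood. Afterwards, it can query the system again whenever it wishes. We show that none of this saves more than a constant factor of memory.

Let $k$ and $m\ge2n$ be polynomial in $n$, and write

$$\rho=\frac{n\log k}{\log n}.$$

For learners that use polynomially many equivalence queries and input symbols, we prove the following.

- A learner can stay consistent with all its counterexamples by storing at most $\rho$ of them, in $O(\rho m\log k)$ bits. If consistency is not required, it can keep only its conjecture and still receive at most $\rho$ counterexamples (Theorem 1).
- Any learner with less than a suitable constant times $\rho m\log k$ bits can be forced to receive $\Omega(\rho)$ counterexamples for a second time, each after having corrected it (Theorem 3).

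The second statement is the main result. It shows that below the threshold, the worst-case number of repeated counterexamples has the same order as for a learner that keeps nothing but its conjecture. The gap in memory does not depend on very long counterexamples. With two inputs, two outputs and $m=2n$, consistency already raises the memory from $O(n\log n)$ to $\Theta(n^2/\log n)$ bits.

Section 2 reviews how existing algorithms treat counterexamples, and Section 3 relates the problem to known lower bounds. Section 4 defines the model and gives the upper bounds. Section 5 proves the lower bound. Section 6 applies it to observation tables, and Section 7 concludes.

## 2 Overview of Counterexample Processing

Angluin's algorithm and its Mealy version $L_M^*$ maintain an observation table. Its rows are indexed by a prefix-closed set $S$ and its one-letter extensions, and its columns by a suffix-closed set $E$. All prefixes of each counterexample are added to $S$, which can reach $n+m(n-1)$ elements.

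The algorithm $L_M^+$ removes the longest prefix that is already a row and adds all suffixes of the remainder to $E$, which can reach $k+m(n-1)$ elements [2]. Maler and Pnueli [5] use a similar rule. In both $L_M^*$ and $L_M^+$, every conjecture agrees with the table, and hence with every earlier counterexample.

Rivest and Schapire [3] add a single suffix, found by binary search. As Balcázar et al. [6] point out, one counterexample may then refute several conjectures. Reusing it until it is classified correctly removes the immediate problem, but a later refinement can reintroduce the error. Frohme [7] describes such reactivated counterexamples in a learner that replaces its distinguishing sequences. The usual remedy is to keep the old observations and check each conjecture against them, as $L^\#$ does with its observation tree [8].

## 3 From Queries to Memory

The known lower bounds for this framework count queries [9, 10]. To our knowledge, none bounds the memory of a consistent learner in terms of the length of its counterexamples.

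There are related results for learners that cannot query the target. Porat and Feldman [11] study the inference of automata from examples with limited storage. Wiehagen and Zeugmann [12] show that consistency can make learning computationally infeasible. Brown et al. [13] and Chen et al. [14] prove that certain statistical tasks force a learner to retain much of its data. Our setting has an additional difficulty: the learner can experiment on a counterexample to find out which parts of it matter.

Our contribution is a family of machines on which these experiments fail, although the counterexample contains information that will be needed later. The proof uses three standard tools: combination locks [15], which also underlie the query bounds in [9]; universal hashing [16]; and the information argument associated with the index problem of one-way communication [17].

## 4 Inferring Mealy Machines with Bounded Memory

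**Definition 1.** A *Mealy machine* $M=(Q,I,O,\delta,\lambda,q_0)$ has finite sets of states, inputs and outputs, total functions $\delta:Q\times I\to Q$ and $\lambda:Q\times I\to O$, and an initial state $q_0$. We write $M(x)$ for the output string produced from $q_0$ on the word $x$.

Throughout, $k=|I|\ge2$, the unknown machine $M$ has at most $n\ge2$ states, logarithms have base 2 unless indicated, and $[r]=\{1,\dots,r\}$. The *least* word of a set is its first word by length and then lexicographic order.

### 4.1 Learners and Oracles

An *output query* on a nonempty word $x$ returns $M(x)$. An *equivalence query* submits a conjecture $H$ to an oracle.

An *$m$-bounded oracle* returns some word $x$ with $|x|\le m$ and $H(x)\ne M(x)$, and answers "yes" if there is none. Its choice may depend on the earlier conjectures. If $m\ge2n$ and $H$ has at most $n$ states, "yes" means that $H$ is equivalent to $M$ [15]. For larger conjectures, this convention only makes the learner's task easier.

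**Definition 2.** A *learner with $s$ bits of memory* works in rounds. It begins a round with a string $\sigma\in\{0,1\}^s$ and the latest counterexample, if any. It asks output queries adaptively, and ends the round by submitting a conjecture and replacing $\sigma$. It finishes when the oracle answers "yes".

The *cost* of a run is the number of equivalence queries plus the total length of the output queries. A run is *consistent* if each conjecture agrees with $M$ on all earlier counterexamples.

This use of the word consistent differs from the condition on observation tables that has the same name. The learner knows $I,O,n,m$ and may have a random tape, which it can reread for free. Computation and workspace within a round are unrestricted, as is the size of the conjectures. A polynomial-time learner has polynomial cost.

### 4.2 The Algorithms $L^{\mathrm{keep}}$ and $L^{\mathrm{drop}}$

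The upper bounds combine known techniques. That extra tests reduce the number of equivalence queries by a logarithmic factor is due to Balcázar et al. [9].

We use the theorem of Vasilevskii [18] and Chow [19]. For a minimal machine $H$ with $h$ states and an integer $e\ge0$, there is a set $W_e(H)$ of $O(h^2k^{e+1})$ words, each of length at most $2h+e$, with the following property. Every machine with at most $h+e$ states that agrees with $H$ on $W_e(H)$ is equivalent to $H$. The set is computable in time polynomial in $h$ and $k^{e+1}$. We take $e=\lfloor\log_k n\rfloor$.

For a finite set $C$ of words, the procedure $\mathrm{Next}(C)$ runs $L_M^*$ from the beginning. Whenever $L_M^*$ proposes a machine $G$, the procedure compares $G$ with $M$ on $C\cup W_e(G)$ by output queries. A word on which they differ is passed to $L_M^*$ as a counterexample. If there is none, the procedure returns $G$. Recall that $L_M^*$ runs in polynomial time and proposes at most $n$ machines, each minimal and with at most $n$ states [1, 2].

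Both algorithms first submit $H_0=\mathrm{Next}(\emptyset)$. They treat the counterexample $x_t$ to $H_{t-1}$ as follows.

- $L^{\mathrm{keep}}$ submits $H_t=\mathrm{Next}(\{x_1,\dots,x_t\}\cup W_e(H_{t-1}))$. It stores only the counterexamples, and recomputes its earlier conjectures from them in each round.
- $L^{\mathrm{drop}}$ submits $H_t=\mathrm{Next}(\{x_t\}\cup W_e(H_{t-1}))$. It stores only $H_t$.

### 4.3 Complexity

The machines $H_{t-1}$ and $H_t$ both agree with $M$ on $W_e(H_{t-1})$, and they differ on $x_t$. Hence $H_t$ has at least $e+1$ more states than $H_{t-1}$. The number of counterexamples is therefore at most $(n-1)/(e+1)\le\rho$. Since $k^{e+1}\le kn$, both algorithms take polynomial time. Each stored counterexample occupies $O(m\log k)$ bits, and $L^{\mathrm{keep}}$ is consistent by construction. $\square$

**Theorem 1.** *Let $m\ge2n$. With any $m$-bounded oracle, the deterministic algorithms $L^{\mathrm{keep}}$ and $L^{\mathrm{drop}}$ identify $M$ in time polynomial in $k,n,m$, after at most $\rho$ counterexamples. The first is consistent and uses $O(\rho m\log k)$ bits of memory. The second uses $O(kn\log(n|O|))$ bits.*

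## 5 Limits of Consistent Inference

### 5.1 Motivation

We build a machine that obeys a simple rule, with a hidden exception, which in turn has exceptions. The learner first receives long counterexamples that teach it the simple rule. Each is a sequence of cells, and nothing that the learner can observe at this point tells the cells apart.

Later counterexamples teach the hidden exception. Its natural generalization covers the old counterexamples too, and is wrong on them. What exempts an old counterexample is the exact content of a few of its cells. The learner finds out which cells these are only after deciding what to remember.

The difficulty is to keep the exception hidden from a learner that holds a word so close to it. We use a series of secret checksums. To trigger the exception, the learner must change the relevant cell at every stage while preserving its checksum, and it sees no effect unless all stages succeed. The checksum states are shared among the counterexamples, which is what makes the bound tight.

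### 5.2 The Machines

Fix integers $g\ge2$, $r\ge1$ and $m\ge n$, and a cost bound $T\ge\max(k,m)$. Put

$$\ell=\lceil12\log_kT\rceil,\qquad d=\lceil2\log_gT\rceil,\qquad N=\Big\lfloor\frac{m}{3d\ell}\Big\rfloor,$$

and assume that

$$4d\ell(r+g)\le n. \tag{1}$$

Then $r$, $g$ and $2d$ are at most $T$. Moreover $\ell\ge12$, $d\ge2$ and $T\ge m\ge12d\ell\ge288$. It follows that

$$k^\ell\ge T^{12},\qquad T^2\le g^d\le T^3,\qquad N-1\ge\frac{m}{6d\ell}. \tag{2}$$

**Cells.** Fix two distinct inputs $a$ and $b$. A *cell* is an input other than $b$, followed by an *address* in $I^\ell$ and a *payload* in $I^\ell$. Every word parses uniquely from the left into cells and a remainder. The remainder is empty, is an incomplete cell, or starts with $b$. We write $[\alpha\,|\,x]$ for the cell $a\alpha x$.

Since $rN\le T^2\le k^\ell$, we can fix distinct addresses $\alpha(j,i)$ for $j\in[r]$ and $i\in[N]$.

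**Random data.** Choose the following uniformly and independently:

- payloads $X(j,u,i)\in I^\ell$, for $j\in[r]$, $u\in[d]$ and $i\in[N]$;
- passwords $z_j\in I^\ell$ and indices $i_j\in[N]$, for $j\in[r]$;
- functions $h_{u,t}:I\to\mathbb Z_g$, for $u\in[d]$ and $t\in[\ell]$.

The checksum of stage $u$ is $h_u(x_1\cdots x_\ell)=\sum_t h_{u,t}(x_t)\bmod g$. Two distinct words of $I^\ell$ have the same checksum with probability $1/g$.

The addresses $\alpha(j,i_j)$ are called *live*. Put $p(j,u)=X(j,u,i_j)$ and $v(j,u)=h_u(p(j,u))$. The long counterexamples will be the concatenations

$$w_j=\Big(\prod_{u=1}^{d}\ \prod_{i=1}^{N}\ [\alpha(j,i)\,|\,X(j,u,i)]\Big)\cdot b\cdot z_j .$$

Their length is $dN(2\ell+1)+\ell+1\le3dN\ell\le m$. They depend neither on the indices nor on the checksums.

**Definition 3.** For $K\subseteq[r]$, the machine $M_K$ has outputs $0$ and $1$. Between cells it is in one of the modes $1,\dots,d+1$ or in the mode *failed*. It starts in mode 1.

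1. In a mode $u\le d$, a cell whose address is not live leaves the mode unchanged.
2. In a mode $u\le d$, a cell with address $\alpha(j,i_j)$ and payload $x$ leads to *failed* if $h_u(x)\ne v(j,u)$, or if $j\in K$ and $x=p(j,u)$. Otherwise it leads to mode $u+1$.
3. Cells do not change the modes *failed* and $d+1$.
4. If the mode after the last cell is not $d+1$ and the remainder starts with $bz_j$ for some $j\in[r]$, the machine outputs 1 on the last letter of this $z_j$. Every other output is 0.

The unknown machine is $M=M_{[r]}$. For $0\le j\le r$, let $B_j$ be the machine that ignores the contents of all cells, and outputs 1 only on completing $bz_t$, for some $t\le j$, at the start of the remainder.

**Size of $M$.** Each mode $u\le d$ needs the following states:

- at most $r\ell$ for the proper prefixes of the live addresses;
- $2\ell$ for the cell boundary and for skipping the rest of a cell that is not live;
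- at most $r\ell$ for comparing the payload with $p(j,u)$ after the address $\alpha(j,i_j)$;
- at most $g\ell$ for completing the checksum after a mismatch with $p(j,u)$.

A state of the last kind records the position in the payload and the partial checksum minus $v(j,u)$. It need not record $j$. The mode *failed* needs $2\ell+1$ states, and the passwords need at most $r\ell$. One sink serves for mode $d+1$ and for everything after a completed or mismatched password. The total is at most

$$d\ell(2r+g+2)+r\ell+2\ell+2\ \le\ 4d\ell(r+g)\ \le\ n.$$

**Basic properties.** A word *quotes* $j$ if one of its cells has payload $p(j,u)$ for some $u$.

- **(P1)** $M(w_j)=0\cdots01$, whereas $M_K(w_j)=0\cdots00$ if $j\notin K$. Indeed, the live cells of $w_j$ carry $p(j,1),\dots,p(j,d)$ in this order. The first sends $M$ to *failed*, and together they take $M_K$ to mode $d+1$.
- **(P2)** If $x$ quotes no element of $[r]\setminus K$, then $M_K(x)=M(x)$, because the two machines pass through the same modes.
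- **(P3)** $M(x)=B_j(x)$, unless $x$ takes $M$ to mode $d+1$ or its remainder starts with $bz_t$ for some $t>j$.

### 5.3 Providing Counterexamples

The oracle works in two phases. In its description, machines are compared only on words of length at most $m$.

**First phase.** The oracle keeps a counter $j$, initially 0. It treats a conjecture $H$ as follows.

1. If $H$ differs from $B_j$, it returns the least word on which they differ.
2. If $H$ agrees with $B_j$ and $j<r$, it returns $w_{j+1}$ and increments $j$.
3. If $H$ agrees with $B_j$ and $j=r$, it passes $H$ to the second phase.

Should a prescribed word fail to be a counterexample, the oracle abandons this strategy. From then on it returns the least counterexample, or "yes" if there is none.

**Second phase.** The oracle keeps a set $K$, initially empty. It treats a conjecture $H$ as follows.

1. If $H$ differs from $M_K$, it takes the least word $x$ on which they differ, called a *candidate*. If $x$ quotes no element outside $K$, it returns $x$. Otherwise it adds the quoted elements to $K$ and treats $H$ again. The newly added elements are said to be *recalled*.
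2. If $H$ agrees with $M_K$ and $K\ne[r]$, it takes the least $j\notin K$, adds it to $K$ and returns $w_j$. We say that $j$ is *replayed*.
3. If $H$ agrees with $M_K$ and $K=[r]$, it answers "yes".

These three answers are correct by (P2), by (P1) and by the definition of $M$, respectively. So the oracle is $m$-bounded for every choice of the data.

When the second phase ends, every $j$ has been either recalled or replayed. The conjecture that ended the first phase was right on all of $w_1,\dots,w_r$. Each replay therefore exposes an error that the learner had already corrected.

### 5.4 Correctness

Fix a deterministic learner with $s$ bits of memory, and extend its behavior arbitrarily to answers that no machine could give. All probabilities are over the data of Section 5.2. We write $\mathrm{Ent}$ for entropy and $\mathrm{Inf}$ for mutual information, and use their standard properties [20].

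**Step 1: The first phase hides the live cells.** Consider an *ideal first phase*, in which output queries are answered by $B_j$ for the current counter $j$, and the oracle never abandons its strategy. We stop it before its cost exceeds $T$. It is determined by $w_1,\dots,w_r$.

Its *probes* are the output queries and the words returned under rule 1. There are at most $T$ of them. Call the data *bad* in either of the following cases.

(a) For some $t$, the password $z_t$ equals an earlier password, or a probe made while the counter is below $t$ has a remainder starting with $bz_t$.

(b) Some probe takes $M$ to mode $d+1$.

The probes made while the counter is below $t$ depend only on $w_1,\dots,w_{t-1}$, which are independent of $z_t$. So (a) has probability at most $r(T+r)k^{-\ell}$.

For (b), fix all the data except the checksums. This fixes the probes and their live cells. In a mode $u\le d$, every live cell either advances the mode or leads to *failed*. A probe can therefore reach mode $d+1$ only if, for each $u\in[d]$, its $u$-th live cell $(\alpha(j,i_j),x)$ satisfies

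$$x\ne p(j,u)\quad\text{and}\quad h_u(x)=h_u(p(j,u)).$$

Each condition has probability at most $1/g$, and the $h_u$ are independent. So (b) has probability at most $Tg^{-d}$. By (2),

$$\Pr[\text{bad}]\le 2T^{-10}+T^{-1}<0.01. \tag{3}$$

If the data are not bad, (P1) and (P3) show, by induction on the queries, that the real and ideal first phases coincide up to cost $T$.

Let $\sigma$ be the memory stored when the learner submits the conjecture that ends the ideal first phase. If that phase is stopped earlier, put $\sigma=0^s$. In either case, $\sigma$ is a function of $w_1,\dots,w_r$ alone.

The *ideal second phase* starts with memory $\sigma$ and pending conjecture $B_r$. It answers output queries by $M$, follows the rules of the second phase, and is stopped before its own cost, including the pending conjecture, exceeds $T$.

The oracle examines a conjecture only on words of length at most $m$, and there the conjecture that ends the first phase agrees with $B_r$. Hence, if the data are not bad and the real run finishes within cost $T$, its second phase is the ideal one. In Steps 2 to 4, recalls refer to the ideal second phase.

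**Step 2: The memory says little about the live payloads.** Arrange the payloads of $w_j$ in $N$ columns:

$$C_{j,i}=(X(j,1,i),\dots,X(j,d,i)),\qquad X_j=(C_{j,1},\dots,C_{j,N}).$$

Let $P_j=C_{j,i_j}=(p(j,1),\dots,p(j,d))$ be the live column. Let $Z$ consist of all passwords and checksum functions, and define

$$Y_j=\big(Z,\ (X_t,i_t)_{t<j},\ (P_t,i_t)_{t>j}\big),\qquad \mu_j=\mathrm{Inf}(\sigma;P_j\mid Y_j,i_j).$$

The index $i_j$ is uniform and independent of $(\sigma,X_j,Y_j)$. The columns of $X_j$ are independent given $Y_j$. Therefore

$$N\mu_j=\sum_{i=1}^N\mathrm{Inf}(\sigma;C_{j,i}\mid Y_j)\ \le\ \mathrm{Inf}(\sigma;X_j\mid Y_j)=\mathrm{Inf}(\sigma;X_j\mid Y_j,i_j).$$

For $0\le j\le r$, put

$$F_j=\mathrm{Ent}\big(\sigma\mid Z,\ (X_t,i_t)_{t\le j},\ (P_t,i_t)_{t>j}\big).$$

Since $P_j$ is a function of $(X_j,i_j)$, the chain rule gives

$$\mathrm{Inf}(\sigma;X_j\mid Y_j,i_j)=\mu_j+\mathrm{Inf}(\sigma;X_j\mid Y_j,i_j,P_j)=\mu_j+F_{j-1}-F_j.$$

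Thus $(N-1)\mu_j\le F_{j-1}-F_j$. Summing over $j$, and using $F_0\le s$ and $F_r\ge0$, we obtain

$$\sum_{j=1}^r\mu_j\le\frac{s}{N-1}. \tag{4}$$

**Step 3: A recall places a live payload in a short list.** Fix $j$. We construct a set $\Lambda_j\subseteq I^\ell$ from $V_j=(\sigma,Y_j,i_j)$ alone.

For each of the $g^d$ possible values of $(v(j,1),\dots,v(j,d))$, simulate the ideal second phase as if no word quoted $j$. Answer output queries by $M_{[r]\setminus\{j\}}$. Stop when $j$ would be replayed or the cost would exceed $T$.

The simulation needs only $V_j$ and the guessed values, for three reasons.

- For $j\notin K$, the machine $M_K$ depends on $P_j$ only through the values $v(j,u)$.
- $Y_j$ determines $P_t$ and $i_t$ for every $t\ne j$, so quotations of $t$ can be recognized.
- While $j\notin K$, the only other elements that can be replayed are those $t<j$. Their words $w_t$ are determined by $Y_j$.

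Let $\Lambda_j$ contain the payloads of all cells in all output queries and candidates of these simulations. In one simulation, each equivalence query returns at most one candidate, and at most $r$ further candidates enlarge $K$. The words concerned thus have total length at most $(T+r)m\le2T^2$. Hence $|\Lambda_j|\le2T^2g^d\le2T^5$.

Suppose that $j$ is recalled. By (P2), the simulation with the correct guess follows the ideal second phase up to and including the first output query or candidate that quotes $j$. So the following event occurs:

$$A_j:\quad p(j,u)\in\Lambda_j\ \text{ for some } u\in[d].$$

The column $P_j$ is uniform. If it were independent of $V_j$, the event $A_j$ would have probability

$$\eta\ \le\ 2dT^5k^{-\ell}\ \le\ T^6k^{-\ell}\ \le\ k^{-\ell/2}.$$

Since $P_j$ is independent of $(Y_j,i_j)$, we have $\mathrm{Inf}(P_j;V_j)=\mu_j$. This is the relative entropy of the joint law of $(P_j,V_j)$ with respect to the product of its marginals. Applying the data processing inequality to the indicator of $A_j$ gives $\mu_j\ge\Pr[A_j]\log(1/\eta)-1$. Consequently

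$$\Pr[j\text{ is recalled}]\le\frac{2(\mu_j+1)}{\ell\log k}. \tag{5}$$

**Step 4: Counting.** We have $\ell\log k\ge12\log T\ge96$. By (2), (4) and (5), the expected number of recalled elements is at most

$$\frac{2s}{(N-1)\,\ell\log k}+\frac{r}{48}\ \le\ \frac{12\,d\,s}{m\log k}+\frac{r}{48}.$$

Suppose that $s\le rm\log k/(100d)$. The expectation is then below $0.15r$. By Markov's inequality, at least $r/2$ elements are recalled with probability at most $0.3$.

Together with (3), this shows that with probability above $2/3$ the data are not bad and fewer than $r/2$ elements are recalled. In that case, a real run that finishes within cost $T$ replays more than $r/2$ elements.

For a randomized learner, the same bound holds for each fixed random tape. By averaging, some fixed choice of the data achieves it over the learner's randomness. $\square$

**Theorem 2.** *Let $k,g\ge2$, $r\ge1$, $m\ge n$ and $T\ge\max(k,m)$. Let $\ell=\lceil12\log_kT\rceil$ and $d=\lceil2\log_gT\rceil$, and suppose that $4d\ell(r+g)\le n$. For every learner with at most $rm\log k/(100d)$ bits of memory, there are a Mealy machine with at most $n$ states, $k$ inputs and two outputs, and an $m$-bounded oracle, for which the following holds with probability at least $2/3$. Either the learner does not finish within cost $T$, or more than $r/2$ counterexamples are returned to it again after it has corrected them.*

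### 5.5 Complexity

Fix $c>1$, and let $2\le k\le n^c$ and $2n\le m\le n^c$, with $n$ sufficiently large. We apply Theorem 2 twice, each time with $r=\lfloor n/(8d\ell)\rfloor$. Condition (1) then holds as soon as $g\le r$.

First take $T=n^c$ and $g=\lceil\sqrt n\rceil$. Then $d\le\lceil4c\rceil$ and $\ell\le13c\log n/\log k$. So $r=\Omega(\rho)$, which exceeds $g$, and the memory threshold is $\Omega(\rho m\log k)$. The constants depend only on $c$.

Next fix $0<\varepsilon\le1$, and take $\log T=n^{\varepsilon/3}/60$ and $g=2$. For large $n$ we have $T\ge n^c$, $d\le3\log T$, $\ell\le13\log T$ and $r\ge n/(624\log^2T)\ge2$. The memory threshold is at least

$$\frac{nm}{187200\,\log^3T}\ \ge\ n^{1-\varepsilon}m .$$

Together with Theorem 1, this proves the main result. $\square$

**Theorem 3.** *For every $c>1$ there is $\gamma>0$ such that the following hold for all sufficiently large $n$, all $2\le k\le n^c$ and all $2n\le m\le n^c$.*

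1. *For every learner with at most $\gamma\rho m\log k$ bits of memory, there are a two-output machine with at most $n$ states and an $m$-bounded oracle such that, with probability at least $2/3$, the learner either does not finish within cost $n^c$ or receives at least $\gamma\rho$ corrected counterexamples again.*
2. *Fix $0<\varepsilon\le1$, and let $n$ also be large in terms of $\varepsilon$. A learner that is always consistent and has at most $n^{1-\varepsilon}m$ bits of memory has worst-case cost greater than $2^{n^{\varepsilon/3}/60}$.*

*In particular, for $k$ and $m\ge2n$ polynomial in $n$, the memory required for consistent inference at polynomial cost is*

$$\Theta(\rho m\log k)=\Theta\!\left(\frac{nm\log^2k}{\log n}\right)\ \text{bits},$$

*with constants depending on the degrees of the polynomials.*

### 5.6 Example

We illustrate the construction with parameters too small for the probability estimates. The inputs are $a$, $b$ and the decimal digits. Let $r=1$, $d=N=\ell=2$ and $g=10$. On digits, let $h_1(xy)=x+3y$ and $h_2(xy)=2x+y$, modulo 10. The long counterexample is

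$$w_1=[11|47]\,[12|85]\,[11|30]\,[12|66]\ b\ 92.$$

Suppose that the live address is 12. Then $v(1,1)=h_1(85)=3$ and $v(1,2)=h_2(66)=8$.

The word $w_1$ ends with output 1, and so does every word obtained from it by deleting cells. The learner sees the rule $B_1$: skip the cells and output 1 after $b\,92$.

In the second phase it meets words such as $[12|30]\,[12|40]\,b\,92$, which end with output 0. They are explained by $M_\emptyset$, in which live cells with checksums 3 and 8 suppress the output 1. But $w_1$ has these checksums too, so $M_\emptyset$ is wrong on it.

A learner that remembers the payload 85 can test it and discover the exemption. A learner that has forgotten the payloads could try to exempt a larger set, such as all words with four cells. The oracle then answers with a word on which that exemption is wrong, without disclosing 85.

## 6 Comparison with Existing Algorithms

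Theorem 3 also bounds the size of observation tables. Consider a learner that carries only a table from round to round, with $S$ prefix-closed and $E\supseteq I$ suffix-closed. It may process counterexamples in any way, and may delete or replace rows and columns. Assume that it is consistent and has polynomial cost.

Let $t$ be the largest value of $|S|+|E\setminus I|$ over all its runs, and suppose that $t\le\rho m$. The words of $S$ and the reversed words of $E\setminus I$ form two labeled trees with $O(t)$ nodes, which can be stored in $O(t\log k)$ bits. The entries of the table can be recovered by output queries at the start of each round, and the cost remains polynomial. Theorem 3 then gives $t=\Omega(\rho m)$. $\square$

**Corollary 1.** *Let $k$ and $m\ge2n$ be polynomial in $n$. A consistent learner of polynomial cost that keeps only such a table has $|S|+|E\setminus I|=\Omega(nm\log k/\log n)$ in the worst case. If $k\ge n^\beta$ for a fixed $\beta>0$, this is $\Omega(nm)$.*

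Large input sets are the case that motivates [2]. In this case, the $m(n-1)$ elements that $L_M^*$ may add to $S$, and that $L_M^+$ may add to $E$, cannot be reduced by more than a constant factor without losing consistency. Table 1 summarizes the bounds.

**Table 1.** Information kept between rounds, for $k$ and $m\ge2n$ polynomial in $n$

| Learner | Information kept | Always consistent |
|---|---|---|
| $L_M^*$ [1, 2] | table with at most $n+m(n-1)$ words in $S$ | yes |
| $L_M^+$ [2] | table with at most $k+m(n-1)$ words in $E$ | yes |
| TTT [4] | data structures of size $O(kn)$ | not guaranteed |
| $L^{\mathrm{drop}}$ | the conjecture | not guaranteed |
| $L^{\mathrm{keep}}$ | $O(nm\log^2k/\log n)$ bits | yes |
| Any consistent learner of polynomial cost | $\Omega(nm\log^2k/\log n)$ bits | yes |

## 7 Conclusion and Perspectives

We have determined, up to constant factors and for polynomially related parameters, the memory needed to infer a Mealy machine without contradicting an earlier counterexample. Testing each conjecture thoroughly and storing every counterexample unchanged is optimal. No method of shortening or summarizing counterexamples does better in the worst case, because the part of a counterexample that matters may depend on behavior that has not yet been discovered.

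The lower bound uses a worst-case oracle, as Angluin's framework permits. It does not cover oracles that always return a shortest counterexample or that draw counterexamples from a random walk, and it would be useful to know how much memory consistency requires for them. When the cost is superpolynomial in $n$, our upper and lower bounds no longer match. We have also measured memory only between rounds. The workspace needed within a round, when a long counterexample can be read only once, is left open.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
2. Shahbaz, M., Groz, R.: Inferring Mealy machines. In: FM 2009. LNCS, vol. 5850, pp. 207–222. Springer (2009)
3. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Information and Computation 103(2), 299–347 (1993)
4. Isberner, M., Howar, F., Steffen, B.: The TTT algorithm: A redundancy-free approach to active automata learning. In: RV 2014. LNCS, vol. 8734, pp. 307–322. Springer (2014)
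5. Maler, O., Pnueli, A.: On the learnability of infinitary regular sets. Information and Computation 118(2), 316–326 (1995)
6. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: Algorithms for learning finite automata from queries: A unified view. In: Advances in Algorithms, Languages, and Complexity, pp. 53–72. Kluwer (1997)
7. Frohme, M.T.: Active automata learning with adaptive distinguishing sequences. arXiv:1902.01139 (2019)
8. Vaandrager, F., Garhewal, B., Rot, J., Wißmann, T.: A new approach for active automata learning based on apartness. In: TACAS 2022. LNCS, vol. 13243, pp. 223–243. Springer (2022)
9. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The query complexity of learning DFA. New Generation Computing 12, 337–358 (1994)
10. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: ICGI 2023. PMLR, vol. 217, pp. 157–180 (2023)
11. Porat, S., Feldman, J.A.: Learning automata from ordered examples. Machine Learning 7, 109–138 (1991)
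12. Wiehagen, R., Zeugmann, T.: Ignoring data may be the only way to learn efficiently. Journal of Experimental and Theoretical Artificial Intelligence 6(1), 131–144 (1994)
13. Brown, G., Bun, M., Feldman, V., Smith, A., Talwar, K.: When is memorization of irrelevant training data necessary for high-accuracy learning? In: STOC 2021. ACM (2021)
14. Chen, X., Papadimitriou, C., Peng, B.: Memory bounds for continual learning. In: FOCS 2022. IEEE (2022)
15. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies, pp. 129–153. Princeton University Press (1956)
16. Carter, J.L., Wegman, M.N.: Universal classes of hash functions. Journal of Computer and System Sciences 18(2), 143–154 (1979)
17. Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Computational Complexity 8(1), 21–49 (1999)
18. Vasilevskii, M.P.: Failure diagnosis of automata. Cybernetics 9(4), 653–665 (1973)
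19. Chow, T.S.: Testing software design modeled by finite-state machines. IEEE Transactions on Software Engineering 4(3), 178–187 (1978)
20. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
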